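# Global convergence of a penalty alternating scheme for branched staircase matrices with fixed eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the penalty alternating scheme of Chehab, Oviedo and Raydan for building a symmetric matrix with given eigenvalues and given entries. Their convergence theorems assume bounded multipliers. We remove this assumption for a class of zero patterns with free diagonal that includes banded, arrowhead and bordered banded matrices and generalized stars. We use exact subproblem solutions and a proximal weight proportional to the penalty parameter. For these patterns, every spectrum and almost every initial matrix, all limit points are feasible. If the eigenvalues are distinct, linear penalty growth gives convergence to a second-order KKT point, while geometric growth gives linear convergence to a matrix with exactly the prescribed graph. For staircase patterns and suitable parameters, a polynomial bound on the number of iterations needed for approximate feasibility holds with high probability. Local results are given for arbitrary patterns. Examples show that global convergence fails for the Petersen graph, and that the KKT conclusion can fail with the original parameters.

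**Keywords:** inverse eigenvalue problems, alternating minimization, penalty methods, isospectral manifold, random initialization

**AMS Subject Classification:** 15A29, 65F18, 05C50, 90C26, 90C30

## 1 Introduction

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ be real. We look for a symmetric matrix $A$ with the eigenvalues of $D$ that vanishes on an index set $I_0$ and takes given values on an index set $I_{fix}$. The other entries are unknown, and those in a set $I_{nz}$ should preferably be nonzero. The three sets are symmetric and disjoint. The off-diagonal positions outside $I_0$ are the edges of a graph $\Gamma$, which links the problem to the inverse eigenvalue problem of a graph [4, 16].

Chehab, Oviedo and Raydan [8] maximize the sum of squares of the entries in $I_{nz}$. Their scheme alternates between a penalized problem on the orthogonal group and a quadratic problem that restores the given entries. Their main results [8, Theorems 5.3 and 5.6] state that limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions, provided that certain multipliers generated by the method stay bounded. It is this hypothesis that is used to exclude infeasible limits. A derivative-free approach to the same problem was later given in [7].

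Related convergence results also leave open whether a distant starting point leads to a feasible limit. Without the objective, the scheme is the lift and projection method of Chen and Chu [9], possibly damped. That method is known to be a descent method [5, 9], and it converges linearly near a transversal solution [14]. For general constraints, Xu, Li and Pong [20] prove convergence of the whole sequence of a quadratic penalty method under an assumption that yields bounded multiplier estimates. Liu et al. [15] derive bounded multipliers for an augmented Lagrangian method from a uniform constraint qualification and a nearly feasible start. The closest global result we know concerns the gradient flow for the diagonal pattern [10].

We prove global convergence for *branched staircase* patterns (Definition 3.1), which have a free diagonal and $I_{fix}=\emptyset$. As in [8], the subproblems are solved exactly. We take the proximal weight proportional to the penalty parameter, which increases to infinity. No hypothesis is made on the multipliers, on a constraint qualification, or on the distance from the start to a solution. The results are as follows.

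- For every spectrum and almost every start, all limit points are feasible (Theorem 4.3).
- For staircase patterns, suitable parameters and a random start, the squared relative eigenvalue error falls below $\delta$ in a number of iterations polynomial in $n$ and $1/\delta$, with high probability (Theorem 4.4).
- For distinct eigenvalues and almost every start, the limit is a second-order KKT point if the penalty grows, for instance, linearly. If it grows geometrically, the convergence is linear and the limit has graph exactly $\Gamma$ (Theorem 5.4).

These are statements about the algorithm. The existence of solutions is known: $D$ itself is feasible, and every graph realizes every list of distinct eigenvalues [16]. The main new argument concerns volumes. Near an infeasible stationary point one iteration expands volume by an arbitrarily large factor, while the iterates remain in a fixed ball.

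Section 2 describes the scheme and Section 3 the patterns. Sections 4 and 5 treat feasibility and optimality, respectively. Section 6 contains counterexamples, two of which explain why the parameters of [8] must be changed. Section 7 closes with some remarks.

## 2 Manifold approach and penalty alternating scheme

We use the Frobenius inner product and norm, the operator norm $\|\cdot\|_2$, the Hadamard product $\circ$, and the commutator $[U,V]=UV-VU$. Let $L$ be the space of symmetric matrices vanishing on $I_0\cup I_{fix}$, and assume $d=\dim L\ge1$. Let $L^\perp$ be its orthogonal complement among symmetric matrices, and $\mathcal P$ the projection onto $L$. The matrix $C\in L^\perp$ holds the given entries, and $Q$ is the indicator matrix of $I_{nz}$. Put
$$\Phi(X)=X^\top DX,\qquad \mathcal M=\Phi(\mathcal O(n)),\qquad \mathcal L=C+L,\qquad \mathcal F=\mathcal M\cap\mathcal L .$$
By the Hoffman–Wielandt theorem, $\operatorname{dist}(Y,\mathcal M)$ is the Euclidean distance between the ordered spectra of $Y$ and $D$.

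The model of [8] minimizes $F(X)=-\|Q\circ\Phi(X)\|^2$ over $X\in\mathcal O(n)$ subject to $\Phi(X)\in\mathcal L$. Equivalently,
$$\min_{A\in\mathcal F}\ f(A):=\|D\|^2-\|Q\circ A\|^2. \tag{1}$$
On $\mathcal M$ we have $0\le f\le\|D\|^2$. The tangent space $T_A\mathcal M$ consists of the matrices $[K,A]$ with $K$ skew-symmetric. The normal space consists of the symmetric matrices commuting with $A$. Hence $A\in\mathcal F$ is a *KKT point* if
$$[A,\nabla f(A)+\Lambda]=0\quad\text{for some }\Lambda\in L^\perp. \tag{2}$$
This is system (17) of [8] after elimination of the multiplier of $X^\top X=I$.

We call $A\in\mathcal F$ *regular* if no nonzero element of $L^\perp$ commutes with $A$. This says that $\mathcal M$ and $\mathcal L$ are transversal at $A$, as in the strong spectral property [4]. The regular points form an analytic manifold $\mathcal R$, open in $\mathcal F$, and its KKT points are the critical points of $f|_{\mathcal R}$. Such a point is a *second-order KKT point* if the Hessian of $f|_{\mathcal R}$ is positive semidefinite there.

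From $Y_0\in\mathcal L$, the scheme [8, (14a)–(14b)] computes
$$X_{k+1}\in\arg\min_{X\in\mathcal O(n)}F(X)+\frac{\mu_k}{2}\|\Phi(X)-Y_k\|^2, \tag{3a}$$
$$Y_{k+1}=\arg\min_{Y\in\mathcal L}\frac{\mu_k}{2}\|Y-\Phi(X_{k+1})\|^2+\frac{\alpha_k}{2}\|Y-Y_k\|^2. \tag{3b}$$
Write $A_k=\Phi(X_k)$, $\epsilon_k=1/\mu_k$ and $\tau_k=\mu_k/(\mu_k+\alpha_k)$. Then
$$Y_{k+1}=Y_k-\tau_kG_k,\qquad G_k=\mathcal P(Y_k-A_{k+1}). \tag{4}$$
Except in Examples 6.1 and 6.2, we assume throughout that
$$0<\mu_0\le\mu_1\le\cdots,\qquad \mu_k\to\infty,\qquad \alpha_k=\sigma\mu_k\ \text{ with }\sigma>0. \tag{5}$$
Thus $\tau_k=\tau:=1/(1+\sigma)$.

A *run* is any sequence satisfying (3). A statement holds *for almost every $Y_0$* if it holds for all runs starting outside a Lebesgue null subset of $\mathcal L$. We also set
$$v_k=\tfrac12\|A_{k+1}-Y_k\|^2+\epsilon_kf(A_{k+1})=\min_{A\in\mathcal M}\Big\{\tfrac12\|A-Y_k\|^2+\epsilon_kf(A)\Big\},$$
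$$\hat Y_k=Y_k+2\epsilon_kQ\circ A_{k+1},\qquad \mathcal B_r=\{Y\in\mathcal L:\|\mathcal PY\|\le r\}.$$
Note that $\operatorname{dist}(Y_k,\mathcal M)^2\le2v_k$.

**Lemma 2.1** *For $r\ge\|D\|$, a run starting in $\mathcal B_r$ stays there. Every run satisfies*
$$[A_{k+1},\hat Y_k]=0,\qquad v_{k+1}\le v_k-\frac\tau2\|G_k\|^2. \tag{6}$$
*If $(Y,A)$ is a limit point of $\{(Y_k,A_{k+1})\}$ and $N=A-Y$, then $N\in L^\perp$, $[Y,N]=0$ and $\frac12\|N\|^2=v_\infty:=\lim v_k$.*

**Proof.** By (4), $\mathcal PY_{k+1}$ is a convex combination of $\mathcal PY_k$ and $\mathcal PA_{k+1}$, which proves the first claim. The commutation relation is the first-order condition for (3a).

The matrices $Y_{k+1}-A_{k+1}$ and $Y_k-A_{k+1}$ have the same component in $L^\perp$. Their components in $L$ are $(1-\tau)G_k$ and $G_k$. Testing the minimum that defines $v_{k+1}$ with $A_{k+1}$ gives the inequality in (6), since $f\ge0$, $\epsilon_{k+1}\le\epsilon_k$ and $1-(1-\tau)^2\ge\tau$. Hence $G_k\to0$, and the last claim follows by taking limits. ■

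## 3 Branched staircase patterns

**Definition 3.1** A graph with ordered vertices is a *staircase* if, whenever $i<j$ are nonadjacent, so are all $i'\le i$ and $j'\ge j$.

A graph on $\{1,\dots,n\}$ is a *branched staircase* if, for every vertex $a$ and every connected component $B$ of the subgraph induced on $\{a+1,\dots,n\}$, one of the following holds:

1. $a$ is adjacent to all vertices of $B$, or to none;
2. the subgraph induced on $\{a\}\cup B$ is a staircase.

The pattern is a (branched) staircase if $I_{fix}=\emptyset$, $I_0$ contains no diagonal position, and $\Gamma$ is a (branched) staircase after a renumbering of its vertices. We always use such a numbering.

Banded and block tridiagonal patterns are staircases, and every staircase is a branched staircase. So is every generalized star, that is, a tree with at most one vertex of degree above two: number the center first and then each arm outwards. The class is closed under disjoint unions and under adding a first vertex adjacent to all others. It therefore contains arrowhead, nested arrowhead and bordered banded patterns.

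**Lemma 3.2** *Let the pattern be a staircase, $Y\in L$ and $N\in L^\perp$. Let $U$ be the strictly upper triangular part of $N$. Then $V=[Y,U]$ is strictly upper triangular, and*
$$[Y,N]=V-V^\top,\qquad [Y,U-U^\top]=V+V^\top.$$
*In particular, these two commutators have the same norm.*

**Proof.** Let $p\ge q$. If $U_{lq}\ne0$, then $l<q$ are nonadjacent, so $Y_{pl}=0$. If $U_{pl}\ne0$, then $p<l$ are nonadjacent, so $Y_{lq}=0$. Hence $(YU)_{pq}=(UY)_{pq}=0$. Finally, $N=U+U^\top$ and $[Y,U^\top]=-V^\top$. ■

**Lemma 3.3** *Let the pattern be a branched staircase. Suppose that $Y\in L$ commutes with a nonzero $N\in L^\perp$, and let $a$ be the first index with $Ne_a\ne0$. Then $(NY^j)_{aa}=0$ for all $j\ge0$.*

**Proof.** Let $S=\{a,\dots,n\}$, and let a set subscript denote a principal submatrix. The matrix $NY^j=Y^jN$ is supported on $S\times S$. Hence $N_S$ commutes with $Y_S$, and $(NY^j)_S=N_SY_S^j$ by induction. We may therefore assume $a=1$.

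For a component $B$ of $\Gamma-\{1\}$, let $b_B$ and $n_B$ be the restrictions of $Ye_1$ and $Ne_1$ to $B$. The span of $e_1$ and all vectors $Y_B^jb_B$, extended by zero, is invariant under $Y$. Since $N_{11}=0$, it suffices to prove
$$n_B^\top Y_B^jb_B=0\qquad\text{for all }B\text{ and }j.$$
In case 1 of Definition 3.1, one of $n_B,b_B$ is zero.

In case 2, apply Lemma 3.2 to the submatrices on $B'=\{1\}\cup B$. The set $B$ has no neighbors outside $B'$. Thus the $B\times B$ block of $[Y_{B'},N_{B'}]$ equals that of $[Y,N]$, which is zero. Since $V$ is strictly upper triangular,
$$0=V_B=b_Bn_B^\top+[Y_B,U_B].$$
Therefore $n_B^\top Y_B^jb_B=-\operatorname{tr}\big(Y_B^j[Y_B,U_B]\big)=0$. ■

**Proposition 3.4** *Under the hypotheses of Lemma 3.3, there is a skew-symmetric $K$ with $[K,Y]=0$ and $[K,N]_{aa}>0$. Consequently, for a branched staircase pattern and distinct eigenvalues, $\mathcal F=\mathcal R$.*

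**Proof.** Choose a spectral projector $E$ of $Y$ with $ENe_a\ne0$. Put $x=Ee_a$ and $y=Nx=ENe_a$. These are nonzero vectors in the same eigenspace of $Y$, so $K=xy^\top-yx^\top$ commutes with $Y$.

Since $E$ is a polynomial in $Y$, Lemma 3.3 gives $y_a=0$. Also $x_a=\|x\|^2$ and $y^\top Ne_a=\|y\|^2$. Hence
$$[K,N]_{aa}=2e_a^\top KNe_a=2\|x\|^2\|y\|^2>0.$$
If $Y$ has distinct eigenvalues, every matrix commuting with $Y$ is symmetric. Then no such $K$ exists, and so no such $N$ exists. ■

The smoothness of isospectral sets with distinct eigenvalues is known for staircase and arrowhead patterns; see [2, 3].

## 4 Convergence analysis: feasibility

The first two lemmas hold for every pattern. Since $\|A\|$ is constant on $\mathcal M$, the possible matrices $A_{k+1}$ are the maximizers, at $Y=Y_k$, in
$$\psi_k(Y)=\max_{A\in\mathcal M}\big\{\langle A,Y\rangle+\epsilon_k\|Q\circ A\|^2\big\}.$$
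This function is convex on $\mathcal L$, and $\mathcal PA_{k+1}\in\partial\psi_k(Y_k)$. By (4) and the monotonicity of $\partial\psi_k$, any two runs satisfy
$$\|Y_{k+1}-Y'_{k+1}\|\ge(1-\tau_k)\|Y_k-Y'_k\|. \tag{7}$$
Damping is used in a similar way in [12].

By Alexandrov's theorem [19, Theorem 14.25], there is a Borel set $\Omega_k\subset\mathcal L$ of full measure on which $\psi_k$ has a second-order Taylor expansion, with Hessian $H_k\succeq0$. At these points $\partial\psi_k$ is single-valued and differentiable, with derivative $H_k$. We put $J_k=(1-\tau)I+\tau H_k$. Along a run, $H_k$ and $J_k$ are evaluated at $Y_k$.

**Lemma 4.1** *If $Z\subset\mathcal L$ is null, then for almost every $Y_0$ no iterate lies in $Z$. In particular, for almost every $Y_0$ we have $Y_k\in\Omega_k$ for all $k$. Moreover, for $r\ge\|D\|$ and every $m$,*
$$\int_{\mathcal B_r}\prod_{k<m}\det J_k\ dY_0\le\operatorname{vol}(\mathcal B_r). \tag{8}$$

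**Proof.** Identify $\mathcal L$ with $L$ through $\mathcal P$. Then $Y_{k+1}\in T_k(Y_k)$, where $T_k=(1-\tau)I+\tau\partial\psi_k$ is the subdifferential of a strongly convex function. Its inverse $S_k$ is single-valued, everywhere defined and Lipschitz. Since $Y_0=S_0\circ\dots\circ S_{k-1}(Y_k)$ and Lipschitz maps preserve null sets, the first two claims follow.

The map $S_k$ is a bijection from $S_k^{-1}(\Omega_k)$ onto $\Omega_k$, with derivative $J_k(Y)^{-1}$ at $T_k(Y)$. For Borel $\phi\ge0$, the area formula gives
$$\int_{\Omega_k}\phi(T_k(Y))\det J_k(Y)\,dY=\int_{S_k^{-1}(\Omega_k)}\phi\le\int_{\mathcal L}\phi .$$
Apply this for $k=m-1,\dots,0$, beginning with the indicator function of $\mathcal B_r$. As $\mathcal B_r$ is invariant, we obtain (8). ■

**Lemma 4.2** *If $Y_k\in\Omega_k$, then for all $W\in L$ and all skew-symmetric $K$,*
$$\langle W,[K,A_{k+1}]\rangle^2\le\langle W,H_kW\rangle\,\langle[K,A_{k+1}],[K,\hat Y_k]\rangle. \tag{9}$$

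**Proof.** Write $A=A_{k+1}$ and $A(t)=e^{tK}Ae^{-tK}\in\mathcal M$. Test the maximum defining $\psi_k(Y_k+sW)$ with $A(t)$, and use the convexity of $\|Q\circ\cdot\|^2$. This gives
$$\psi_k(Y_k+sW)-\psi_k(Y_k)\ge\langle A(t)-A,\hat Y_k\rangle+s\langle A(t),W\rangle.$$
Expand both sides at $(s,t)=(0,0)$. The first-order terms agree, by (6) and $\nabla\psi_k(Y_k)=\mathcal PA$. The map $[K,\cdot]$ is skew-adjoint, so the second-order terms give
$$s^2\langle W,H_kW\rangle-2st\langle W,[K,A]\rangle+t^2\langle[K,A],[K,\hat Y_k]\rangle\ge0$$
for all $s,t$. The discriminant of this form is nonpositive, which is (9). ■

**Theorem 4.3** *Let the pattern be a branched staircase, let the eigenvalues be arbitrary, and assume (5). For almost every $Y_0$ we have $\|\Phi(X_{k+1})-Y_k\|\to0$, and every limit point of $\{Y_k\}$ belongs to $\mathcal F$.*

**Proof.** Consider a run with $Y_k\in\Omega_k$ for all $k$ and $v_\infty>0$. We claim that $\|H_k\|_2\to\infty$.

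Otherwise, along a subsequence, $H_k$ is bounded and $(Y_k,A_{k+1})\to(Y,A)$. By Lemma 2.1, $N=A-Y$ is a nonzero element of $L^\perp$ commuting with $Y$. Take $K$ and $a$ from Proposition 3.4, and put $W=e_ae_a^\top\in L$. The left side of (9) tends to $[K,N]_{aa}^2>0$. The right side tends to zero, because $[K,\hat Y_k]\to[K,Y]=0$. This contradiction proves the claim.

It follows that $\det J_k\ge(1-\tau)^{d-1}\tau\|H_k\|_2\to\infty$, so $\prod_{k<m}\det J_k\to\infty$. By (8) and Fatou's lemma, this happens only for a null set of $Y_0$ in each ball $\mathcal B_r$. Thus $v_\infty=0$ for almost every $Y_0$. ■

The exceptional set can be nonempty. Take the $3\times3$ tridiagonal pattern, the eigenvalues $-1,0,1$, and $Q=0$. Then $Y_k=0$, $A_k=e_1e_3^\top+e_3e_1^\top$ defines a run.

For staircases the argument can be made quantitative. The scheme is invariant under a common scaling of $D$ and $Y_0$, so we normalize $D$.

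**Theorem 4.4** *Let the pattern be a staircase, let $\|D\|=1$, and assume (5) with $\sigma=d$. Let $Y_0$ be uniformly distributed in $\mathcal B_1$. Given $\delta>0$, let $k_\delta$ be the first index with $\mu_k\ge48(d+1)n^3/\delta$, and put*
$$M=k_\delta+1152\,(d+1)^3n^6/\delta .$$
*Then, for every $m$,*
$$\operatorname{Prob}(v_m>\delta)\le3^{\,2M-m}. \tag{10}$$
*If the eigenvalues are distinct, with smallest gap $\varrho$, then whenever $v_k\le\varrho^2/16$ and $\mu_k\ge1$,*
$$v_{k+1}\le\Big(1-\frac{\tau\varrho^2}{34}\Big)v_k+\frac{2\tau}{\mu_k}. \tag{11}$$

**Proof.** Fix $k$ and drop the indices from $Y_k,\hat Y_k,A_{k+1},G_k,\epsilon_k,v_k,H_k,J_k$. Let $N=A-\mathcal PA=A-Y+G$. Let $U$ be its strictly upper triangular part, and set
$$K=U-U^\top,\qquad \nu=\|N\|=\|K\|\le1,\qquad\gamma=\|G\|+2\epsilon .$$
We use $\|[V_1,V_2]\|\le2\|V_1\|\|V_2\|$. By (6), $\|[Y,A]\|\le4\epsilon$. Lemma 3.2 then gives
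$$\|[K,Y]\|=\|[N,Y]\|\le2\gamma,\qquad\|[K,\hat Y]\|\le4\gamma,\qquad\|[K,A]\|\le4\gamma+2\nu^2. \tag{12}$$

Let $W$ be diagonal with $W_{ii}=(n+1)/2-i$, so that $\|W\|^2\le n^3/12$. A direct computation, familiar from Toda-type flows [11], gives
$$\langle W,[K,A]\rangle=2\sum_{i<j,\ (i,j)\in I_0}(j-i)A_{ij}^2\ge\nu^2 .$$
Almost surely $Y\in\Omega_k$, and then (9) and (12) yield
$$\nu^4\le\frac{n^3}{12}\,\|H\|_2\cdot4\gamma\,(4\gamma+2\nu^2). \tag{13}$$

Here $\tau=1/(d+1)$, so we always have $\det J\ge(1-\tau)^d\ge1/3$. Put $\eta=\tau/(12n^3)$. Suppose that $v>\delta$ and $k\ge k_\delta$, so that $\epsilon\le\eta\delta/4$. There are two cases.

*Case $\gamma\le\eta v$.* Since $\|G\|\le2$,
$$\nu^2=2v-\|G\|^2-2\epsilon f(A)\ge2v-2\gamma\ge v .$$
Thus $\gamma\le\eta\nu^2$, and (13) gives $\|H\|_2\ge3/(4\eta n^3)=9/\tau$. Hence $\det J\ge(1-\tau)^{d-1}\tau\|H\|_2\ge3$.

*Case $\gamma>\eta v$.* Then $\|G\|\ge\eta v/2$, and (6) gives $v_{k+1}\le v_k-\tau\eta^2v_k^2/8$. Hence $1/v_{k+1}\ge1/v_k+\tau\eta^2/8$.

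If $v_m>\delta$, the second case occurs for at most $8/(\tau\eta^2\delta)=M-k_\delta$ indices $k<m$. So all but at most $M$ of the first $m$ determinants are at least $3$, and their product is at least $3^{m-2M}$. Markov's inequality and (8) prove (10).

For (11), the eigenvalue gaps of $Y$ are at least $\varrho-2\sqrt v\ge\varrho/2$. The matrix $K$ has zero diagonal in an orthonormal eigenbasis of $Y$, so $\|[K,Y]\|\ge\varrho\nu/2$. By (12), $\nu\le4\gamma/\varrho$. Using $\varrho^2\le2$ and $\epsilon\le1$, we get
$$\varrho^2v\le8\gamma^2+\|G\|^2+2\epsilon\le17(\|G\|^2+4\epsilon).$$
Substituting this in (6) proves (11). ■

For example, let $\mu_k\ge k+1$ and $\delta\le1$. With probability at least $1-p$, the squared eigenvalue error is at most $2\delta$ after $O(d^3n^6/\delta+\log(1/p))$ iterations. This bound is independent of the gaps and multiplicities of the spectrum.

## 5 Convergence analysis: optimality

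We call the penalty sequence *fast* if $\sum1/\mu_k<\infty$. We call it *slow* if
$$\sum_k\frac1{\mu_k}=\infty,\qquad\frac{\mu_{k+1}}{\mu_k}\to1,\qquad\frac1{\mu_k}=O(k^{-a})\ \text{ for some }a>\tfrac12 .$$
The geometric rule of [8] is fast, and $\mu_k=\mu_0(k+1)$ is slow. A run is *regular* if all limit points of $\{Y_k\}$ belong to $\mathcal R$.

The next three results hold for every pattern. Their proofs adapt two standard tools: the Łojasiewicz argument [1, 20] and the stable-set argument for time-dependent iterations [17, 18].

**Lemma 5.1** *Near each point of $\mathcal R$ there are analytic coordinates $(x,z)$ on $\mathcal L$ such that $x$ represents the point $p\in\mathcal F$ nearest to $Y$, and $|z|=\|Y-p\|$. For small $\epsilon=1/\mu$, one iteration has the form*
$$x^+=x-\tau\epsilon\,g(x)+R_1,\qquad z^+=B(x)z+\epsilon\,b(x)+R_2. \tag{14}$$
*Here $g$ represents the gradient of $f|_{\mathcal R}$, and $\|B(x)\|_2<1$. All terms are analytic, and $R_1,R_2$ vanish to second order on $\{z=0,\ \epsilon=0\}$. If $\Pi_p$ is the projection onto $T_p\mathcal M$, then*
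$$A^+-Y=(\Pi_p-I)(Y-p)-\epsilon\,\Pi_p\nabla f(p)+O(|z|^2+\epsilon^2). \tag{15}$$

**Proof.** At $(Y,\epsilon)=(p,0)$, the function $\frac12\|A-Y\|^2+\epsilon f(A)$ has the unique and nondegenerate minimizer $A=p$ on $\mathcal M$. By compactness and the implicit function theorem, the minimizer is unique and analytic for nearby $(Y,\epsilon)$. Differentiating its optimality condition gives (15).

The derivative of (4) with respect to $Y$ at $(p,0)$ is therefore $(1-\tau)I+\tau\mathcal P\Pi_p$. This is a symmetric operator on $L$ with spectrum in $[1-\tau,1]$. Its eigenspace for the eigenvalue $1$ is $L\cap T_p\mathcal M=T_p\mathcal R$. The derivative with respect to $\epsilon$ is $-\tau\mathcal P\Pi_p\nabla f(p)$, whose component in $T_p\mathcal R$ is $-\tau$ times the gradient of $f|_{\mathcal R}$. Taking a chart of $\mathcal R$ and an orthonormal frame of its normal bundle in $\mathcal L$ gives (14). ■

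We restrict the coordinates to a small product of balls $\mathcal U$. By (14), there are $\theta\in(0,1)$ and $c>0$ such that, for small $\epsilon$,
$$|z^+|\le\theta|z|+c\epsilon . \tag{16}$$
Moreover, for two points of $\mathcal U$ with $|z|,|z'|,\epsilon\le\omega$, the differences satisfy
$$|\Delta x^+-\Delta x+\tau\epsilon\,\Delta g|\le c\omega^2|\Delta x|+c\omega|\Delta z|,\qquad|\Delta z^+|\le\theta|\Delta z|+c\omega|\Delta x|. \tag{17}$$
The limit set of a regular run is compact, so these constants can be chosen uniformly along its tail.

**Proposition 5.2** *Let $\{\mu_k\}$ be slow. In every regular run, $Y_k$ and $A_k$ converge to a common KKT point, and $\Lambda_k=\mu_k(A_{k+1}-Y_k)$ converges to its multiplier in (2). For almost every $Y_0$, the limit of any regular run is a second-order KKT point.*

**Proof.** *Convergence.* From (16) and $\epsilon_k/\epsilon_{k+1}\to1$ we obtain $|z_k|=O(\epsilon_k)$. Let $p_k$ be the feasible point nearest to $Y_k$. By (14),
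$$p_{k+1}=p_k-\tau\epsilon_k\operatorname{grad}f|_{\mathcal R}(p_k)+O(\epsilon_k^2).$$
Let $\gamma_k$ be the norm of this gradient. Taylor's formula and Young's inequality give, for large $k$ and some $c_1>0$,
$$f(p_{k+1})\le f(p_k)-\tfrac\tau2\epsilon_k\gamma_k^2+c_1\epsilon_k^3 .$$
Put $r_k=2c_1\sum_{j\ge k}\epsilon_j^3=O(k^{1-3a})$. Then $f(p_k)+r_k$ decreases strictly to a limit $f_*$. The numbers $s_k=f(p_k)+r_k-f_*$ are positive and satisfy $s_k-s_{k+1}\ge\frac\tau2\epsilon_k\gamma_k^2$.

On the compact limit set, $f=f_*$. The Łojasiewicz gradient inequality for the analytic function $f|_{\mathcal R}$ therefore gives $|f(p_k)-f_*|^\vartheta=O(\gamma_k)$ for some $\vartheta\in(0,1)$. Since $a>1/2$, we may increase $\vartheta$ so that $a+\vartheta(3a-1)>1$. Now $s_k^\vartheta=O(\gamma_k+r_k^\vartheta)$, and concavity gives, for some $c_2>0$,
$$s_k^{1-\vartheta}-s_{k+1}^{1-\vartheta}\ge c_2\,\frac{\epsilon_k\gamma_k^2}{\gamma_k+r_k^\vartheta}\ge c_2\,\epsilon_k(\gamma_k-r_k^\vartheta).$$
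As $\sum\epsilon_kr_k^\vartheta<\infty$, we get $\sum\epsilon_k\gamma_k<\infty$. Also $\sum\epsilon_k^2<\infty$. Thus $p_k$, $Y_k$ and $A_k$ converge to a common point $A_*$.

*Multipliers.* In coordinates around $A_*$, the bounded sequence $w_k=z_k/\epsilon_k$ satisfies $w_{k+1}=B(x_*)w_k+b(x_*)+o(1)$. It converges because $\|B(x_*)\|_2<1$. By (15), $\Lambda_k$ has a limit $\Lambda$, and (6) gives $[A_*,\nabla f(A_*)+\Lambda]=0$. Finally, $Y_{k+1}-Y_k=\tau\epsilon_k\mathcal P\Lambda_k$. Since $Y_k$ converges and $\sum\epsilon_k=\infty$, we must have $\mathcal P\Lambda=0$. This proves (2).

*Second-order condition.* Let $p\in\mathcal R$ be a critical point whose Hessian has a negative eigenvalue. Use a chart centered at $p$ and isometric there. Then $S=-\tau g'(0)$ is symmetric and has a smallest positive eigenvalue, say $4\kappa$. Write $x=(u,y)$, where $u$ belongs to the positive spectral subspace of $S$ and $y$ to its orthogonal complement. Shrink $\mathcal U$ so that $\|\tau g'+S\|_2\le\kappa/2$.

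For integers $q\ge1$ and $m$ large, depending on $q$, let $E_{q,m}$ be the Borel set of values of $Y_m$ for which $Y_k\in\mathcal U$ and $|z_k|\le q\epsilon_k$ for all $k\ge m$. Put $\beta=\kappa/(2cq)$. Suppose that at some $k\ge m$ two such runs satisfy
$$|\Delta y|\le|\Delta u|,\qquad|\Delta z|\le\beta|\Delta u|. \tag{18}$$
By (17) with $\omega=q\epsilon_k$, we have $|\Delta x^+-(I+\epsilon_kS)\Delta x|\le2\kappa\epsilon_k|\Delta u|$. Consequently,
$$|\Delta u^+|\ge(1+2\kappa\epsilon_k)|\Delta u|\ge|\Delta y^+|,\qquad|\Delta z^+|\le(\theta\beta+2cq\epsilon_k)|\Delta u|\le\beta|\Delta u^+|.$$
So (18) persists. Since $\sum\epsilon_k=\infty$ and $\mathcal U$ is bounded, this forces $\Delta u=0$.

Hence $E_{q,m}$ has at most one point for each value of $(y,z)$, and it is null by Fubini's theorem. Countably many neighborhoods $\mathcal U$ cover the critical points in question. A run converging to one of these points has $Y_m\in E_{q,m}$ for some $\mathcal U,q,m$. Lemma 4.1 completes the proof. ■

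**Proposition 5.3** *Let $\{\mu_k\}$ be fast. In every regular run, $Y_k$ and $A_k$ converge to a common feasible point. The convergence is R-linear if $\mu_k=\mu_0\rho^k$ with $\rho>1$. If $Z$ is a null subset of the manifold $\mathcal R$, then for almost every $Y_0$ no run converges to a point of $Z$.*

**Proof.** By (16), $\sum|z_k|<\infty$, with geometric decay if $\epsilon_k$ is geometric. By (15), $\|A_{k+1}-Y_k\|=O(|z_k|+\epsilon_k)$. Together with (4), this proves the first two claims.

We may assume that $Z$ is Borel. Let $E_m$ be the set of values of $Y_m$ whose run stays in $\mathcal U$, and let $r$ be the radius of $\mathcal U$ in the variable $z$. Define
$$\zeta_m=r,\qquad\zeta_{k+1}=\theta\zeta_k+c\epsilon_k,\qquad\omega_k=\zeta_k+\epsilon_k .$$
Runs from $E_m$ satisfy $|z_k|\le\omega_k$. The sequence $\omega_k$ is summable, and it is uniformly small when $r$ is small and $m$ is large.

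If two such runs satisfy $|\Delta z|\le|\Delta x|$ at time $k$, then (17) gives, for a constant $c_3$,
$$|\Delta x^+|\ge(1-c_3\omega_k)|\Delta x|\ge(\theta+c\omega_k)|\Delta x|\ge|\Delta z^+|.$$
So two points of $E_m$ with the same $z$ have limits satisfying
$$|\Delta x_\infty|\ge|\Delta x_m|\prod_{k\ge m}(1-c_3\omega_k),$$
and the product is positive. On each slice of constant $z$, the limit map thus has a Lipschitz inverse. The points of that slice with limit in $Z$ form a null subset of it. We conclude by Fubini's theorem, a countable covering of $\mathcal R$, and Lemma 4.1. ■

We can now state the main result.

**Theorem 5.4** *Let the pattern be a branched staircase, let the eigenvalues be distinct, and assume (5). For almost every $Y_0\in\mathcal L$, the following hold.*

*(a) If $\{\mu_k\}$ is slow, then $Y_k$ and $\Phi(X_k)$ converge to a common second-order KKT point of (1), and $\mu_k(\Phi(X_{k+1})-Y_k)$ converges to its multiplier.*

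*(b) If $\{\mu_k\}$ is fast, then $Y_k$ and $\Phi(X_k)$ converge to a common matrix with the given eigenvalues and with graph exactly $\Gamma$. The convergence is R-linear if $\mu_k$ grows geometrically. If $I_{nz}$ is a nonempty set of off-diagonal positions, the limit is not a KKT point.*

**Proof.** By Theorem 4.3 and Proposition 3.4, all runs from almost every $Y_0$ are regular. Proposition 5.2 gives (a), and Proposition 5.3 gives the convergence in (b).

The manifold $\mathcal F=\mathcal R$ has dimension $d-n$, the number of edges of $\Gamma$. Friedland [13] proved that, for a fixed $n\times n$ matrix $A$, at most $n!$ diagonal matrices $\Delta$ give $A+\Delta$ a prescribed spectrum. Hence the projection of $\mathcal F$ onto the edge entries has finite fibers, and so it preserves the dimension of semialgebraic sets [6]. The zero set in $\mathcal F$ of a nonzero polynomial in the edge entries therefore has dimension less than $d-n$, and is null.

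Applying this to the product of the edge entries shows that the feasible matrices whose graph is not $\Gamma$ form a null set. Under the last hypothesis of (b), $f$ is a nonconstant polynomial in the edge entries. By the semialgebraic Sard theorem [6], $f|_{\mathcal F}$ has finitely many critical values. So the KKT points also form a null set. By Proposition 5.3, the limit avoids both sets for almost every $Y_0$. ■

For arbitrary patterns, including prescribed nonzero entries, there is a local counterpart.

**Corollary 5.5** *Fix any pattern and any $C$. For almost every $(\lambda_1,\dots,\lambda_n)$ we have $\mathcal F=\mathcal R$, where this set may be empty. Whenever $\mathcal F=\mathcal R$, there is $\delta>0$ such that every run with $\operatorname{dist}(Y_0,\mathcal M)^2+1/\mu_0<\delta$ is regular. Propositions 5.2 and 5.3 apply to these runs.*

**Proof.** At a matrix of $\mathcal L$ with simple spectrum and orthonormal eigenvectors $u_i$, the eigenvalue map has differential $Z\mapsto(u_i^\top Zu_i)_i$. This is onto exactly when no nonzero combination of the matrices $u_iu_i^\top$ lies in $L^\perp$. Sard's theorem gives the first claim.

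By Lemma 2.1, $v_\infty$ is a critical value of the polynomial $\frac12\operatorname{dist}(\cdot,\mathcal L)^2$ on $\mathcal M$. There are finitely many such values, and
$$v_\infty\le v_0\le\tfrac12\operatorname{dist}(Y_0,\mathcal M)^2+\|D\|^2/\mu_0 .$$
For small $\delta$ this forces $v_\infty=0$. ■

## 6 Examples

The first two examples show that Theorems 5.3 and 5.6 of [8] do not hold as stated.

**Example 6.1** Take $\mu_k=\rho^k$ with $\rho>1$, and $\alpha_k=\sigma\mu_k^2$ as in [8, Proposition 5.5]. Then $\sum\tau_k<\infty$, so $Y_k$ converges. By (7), the limits of any two runs satisfy
$$\|Y_\infty-Y'_\infty\|\ge\|Y_0-Y'_0\|\prod_k(1-\tau_k),$$
and the product is positive. The set $\mathcal F$ lies on a sphere, so it is null in $\mathcal L$. Hence, for every pattern, the limit is infeasible for almost every $Y_0$. When no entry is prescribed, the multipliers of (3b) vanish, so the boundedness hypothesis of [8, Theorem 5.6] is nevertheless satisfied.

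**Example 6.2** Take $\alpha_k=0$, $\mu_k=8^k$, $n=2$ and eigenvalues $1,3$. Prescribe no entry, and let $I_{nz}=\{(1,2),(2,1)\}$. Then $\mathcal M$ consists of the matrices
$$A(\phi)=2I+\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}.$$
From $Y_0=A(\pi/4)$ we obtain $Y_k=A(\phi_k)$, where $\phi_{k+1}$ minimizes
$$-2\sin^2\phi+2\mu_k\big(1-\cos(\phi-\phi_k)\big).$$
For $k=0$ and $\phi=\pi/4+t$, this function is $1-2\cos t\,(1+\sin t)$. Hence $\phi_1=5\pi/12$.

For $k\ge1$, comparison with $\phi=\phi_k$ gives $\cos(\phi_{k+1}-\phi_k)>0$, and stationarity gives $|\sin(\phi_{k+1}-\phi_k)|\le8^{-k}$. So we may take $|\phi_{k+1}-\phi_k|\le\frac\pi2\,8^{-k}$. These steps sum to at most $\pi/14$. The limit angle lies in $(\pi/3,\pi/2)$, where $\sin^2\phi$ has no critical point.

Yet $Y_{k+1}-Y_k\to0$ and $\mu_k(A_{k+1}-Y_k)$ is bounded, so the multipliers of (3a) are bounded. All hypotheses of [8, Theorem 5.3] hold. Its proof establishes feasibility, but does not check that the limiting multiplier lies in $L^\perp$.

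The last example shows that Theorem 4.3 does not extend to all graphs.

**Example 6.3** Let $\Gamma$ be the Petersen graph, with free diagonal and $I_{fix}=\emptyset$. Its vertices are the two-element subsets of $\{1,\dots,5\}$, adjacent when disjoint. Its adjacency matrix $Y_*$ has eigenvalues $3,1,-2$, and $N_*=Y_*^2-3I$ is a nonzero element of $L^\perp$. Let $\mathcal M_t$ be the isospectral manifold of $Y_*+tN_*$.

We first check that $L\cap T_{Y_*}\mathcal M_0=\{0\}$. A matrix $Z$ in this space is orthogonal to the permutation matrix of every automorphism of $\Gamma$. The transpositions give $(I+Y_*)\operatorname{diag}(Z)=0$, so $Z$ has zero diagonal. The permutation $(12)(34)$ then gives $Z_{13,24}+Z_{14,23}=0$. Likewise, the three edge entries within any four-element set have pairwise zero sums. Thus $Z=0$.

The multiplicities of $Y_*+tN_*$ are constant for small $t$, so $\operatorname{dist}(Y,\mathcal M_t)^2$ is smooth near $(Y_*,0)$. Its Hessian on $L$ is positive definite there, by the previous paragraph. Its gradient on $L$ at $Y_*$ is $-2t\mathcal PN_*=0$. Hence there are $r,c>0$ such that, for all small $t$,
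$$\operatorname{dist}(Y,\mathcal M_t)^2\ge t^2\|N_*\|^2+c^2\|Y-Y_*\|^2\qquad(Y\in L,\ \|Y-Y_*\|\le r).$$

Fix $0<s<\min(r,cr)/2$ and a small $t>0$ with $t\|N_*\|<s$. The distance to $\mathcal M_t$ is positive on this ball, is less than $s$ at $Y_*$, and exceeds $s$ on the shell $r/2\le\|Y-Y_*\|\le r$. These three properties persist for all nearby spectra.

For such a spectrum, take $Y_0$ near $Y_*$ and $\mu_0$ large, so that $v_0<s^2/2$. Then $\operatorname{dist}(Y_k,\mathcal M)<s$ and $\|Y_{k+1}-Y_k\|<r/2$ for all $k$. The run can neither enter the shell nor jump over it. All its limit points are therefore infeasible, for an open set of spectra and initial matrices.

## 7 Concluding remarks

For branched staircase patterns, the penalty alternating scheme with parameters (5) has only feasible limit points from almost every start. For distinct eigenvalues, the penalty growth then determines what is computed. Slow growth gives a second-order KKT point of the model. Fast growth gives a matrix with the exact graph, which is in general not stationary. Among the rules $\mu_k=\mu_0(k+1)^a$ with $a>1/2$, the first behavior occurs for $a\le1$ and the second for $a>1$.

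For repeated eigenvalues we have proved feasibility only. We have not characterized the graphs for which Theorem 4.3 holds, and the iteration bound is proved only for staircases. That bound counts exact solutions of (3a). Each is one symmetric eigendecomposition when $Q=0$, but inexact solutions for $Q\ne0$ would require a separate analysis.
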